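# Diminishing returns of Nyström preconditioning and provable detection of when one probe vector is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized log-determinant of a positive semidefinite matrix can be estimated by spending part of a budget of matrix-vector products on a Nyström preconditioner and the rest on Gaussian probe vectors. We ask whether the best split can be recognized while the preconditioner is being built. We give a stopping rule that needs no extra products and, with high probability, has mean squared error within a constant factor of the best split of the same budget. The guarantee holds whenever the sketching budget exceeds the effective dimension by a fixed fraction, and this threshold is sharp. The rule works because the Nyström method has diminishing returns: the expected trace of $f(A-\hat A_k)$ is convex in the rank $k$ for every $A$ if and only if $f(1/x)$ is convex. We derive this from a new identity for corners of real orthogonally invariant matrices.

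## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD) and accessible through matrix-vector products (matvecs). Our goal is to estimate $\log\det(A+I)$.

Let $\omega_1,\omega_2,\dots$ be independent standard Gaussian vectors and let $\Omega_k=[\omega_1,\dots,\omega_k]$. The Nyström approximation, its residual, the preconditioner and the preconditioned matrix are

$$
\hat A_k=A\Omega_k(\Omega_k^TA\Omega_k)^\dagger\Omega_k^TA,\quad E_k=A-\hat A_k,\quad \hat P_k=\hat A_k+I,\quad \hat M_k=\hat P_k^{-1/2}(A+I)\hat P_k^{-1/2}.
$$

We adopt the cost model of Cortinovis and Toni [3]. The budget is $\ell+m$ matvecs, and a quadratic form with $\log\hat M_k$ is evaluated exactly at the price of $m$ matvecs, which stands for $m$ Lanczos steps. A preconditioner of rank $k\le\ell$ leaves $R_k:=\ell+m-k$ matvecs. These pay for $N_k:=\lfloor R_k/m\rfloor$ fresh Gaussian probes $w_i$ in the estimator

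$$
\log\det(A+I)\approx\operatorname{trace}\log\hat P_k+\frac1{N_k}\sum_{i=1}^{N_k}w_i^T\log(\hat M_k)w_i. \tag{1.1}
$$

Given the sketch, (1.1) is unbiased, and its mean squared error is

$$
\mathrm{mse}_k=\frac{2V_k}{N_k},\qquad V_k:=\|\log\hat M_k\|_F^2 .
$$

The choice $k=\ell$ is the *one-sample strategy* of [3]. Since $\hat A_k\preceq\hat A_{k+1}\preceq A$, both $V_k$ and

$$
F_k:=\|E_k\|_F^2
$$

are nonincreasing. The one-sample strategy therefore loses at most a factor $N_0\approx\ell/m$ against any other split, and this loss occurs for flat spectra. To avoid it, the log-det-ective algorithm of [3] extrapolates from estimates of $F_k$ at two ranks. No guarantee is given for that decision.

The difficulty is that $V_k$ might stagnate and then collapse at a rank that the sketch has not reached. This leads to our question: *can the Nyström method hide such a collapse, or does the recent progress of the sketch already reveal the best split?* We compare splits at exactly the same budget, because the error can decay exponentially with the budget.

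### 1.1. Contributions

Let $d_{\rm eff}(A)=\operatorname{trace}\,A(A+I)^{-1}$ be the effective dimension.

1. **Detection is possible** (Theorem 4.3). Suppose that $d_{\rm eff}(A)\le\beta^2\ell$ for a fixed $\beta<1$. With high probability, Algorithm 1 is within a constant factor of any competing rule, even one that knows $A$. The constant does not depend on $A$, $n$, $\ell$ or $m$. The corresponding ratio for log-det-ective is unbounded (Example 2.1).

2. **The threshold is sharp** (Theorem 4.5). If $d_{\rm eff}(A)$ may be as large as $(1+\varepsilon)\ell$, every rule based on the sketch can lose a factor of order $\varepsilon\ell/m$.

3. **No collapse can be hidden** (Theorem 3.2). We characterize the functions $f$ for which $k\mapsto\mathbb E\operatorname{trace}f(E_k)$ is convex for every $A$. They include $x^p$ for all $p>0$ and $\log^2(1+x)$.

4. **The Frobenius error is a valid proxy** (Lemma 3.4). In the regime of item 1, $V_k$ is proportional to $F_k$, up to constants, over the whole relevant range of ranks.

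### 1.2. Relation with existing literature

Hutch++ [12] and the experiments in [17] split the budget in fixed proportions. Adaptive Hutch++ [14] enlarges its low-rank approximation until an estimated cost reaches a local minimum. This is the closest precedent for our rule, and our contribution is a reason why such a local decision is globally correct. XTrace [6] and FlexTrace [11] avoid the split by reusing the test vectors, but they are different estimators from (1.1).

Estimating the residual from test vectors is a standard device [5, 10, 15]. The effective dimension is the scale at which the Nyström preconditioner is known to become effective [7].

Dereziński, Khanna and Mahoney [4] conjectured convexity of the expected trace error for a different sampling scheme, volume sampling. Friedland and Gaubert [8] proved that $\operatorname{trace}h$ is supermodular on principal submatrices when $h'$ is operator monotone. Their class does not contain the function $h(x)=x^{-2}$ needed here. We show that, after averaging over random bases, convexity of $h$ suffices.

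Our proof uses the known law of the eigenvalues of corners [9, 13] and the classical link between hyperelliptic integrals and harmonic measure [18]. One-step look-ahead rules come from optimal stopping theory [2], and Wishart matrices were used as hard instances for matvec algorithms in [1].

### 1.3. Outline

Section 2 treats the ideal preconditioner. Section 3 proves convexity for the Nyström approximation and compares $V_k$ with $F_k$. Section 4 presents the algorithm, its guarantee and the matching impossibility result.

## 2. The budget allocation in the idealized case

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. If $\hat A_k$ is replaced by the best rank-$k$ approximation, $V_k$ becomes

$$
u(k)=\sum_{i>k}\log^2(1+\lambda_i),
$$

which is convex in $k$.

Convexity makes the allocation a local problem. With $N$ probes the error is proportional to $u_N/N$, where $u_N:=u(\ell+m-Nm)$. If $u_1\le u_2/2$, then

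$$
u_N\ge u_1+(N-1)(u_2-u_1)\ge Nu_1\qquad\text{for all }N. \tag{2.1}
$$

Thus one probe is optimal exactly when it is no worse than two. What matters is the slope of $u$ relative to the *remaining* budget. A test that compares error ratios at earlier ranks can miss this.

**Example 2.1.** Log-det-ective chooses the one-sample strategy only if

$$
\frac{m}{(1-\beta)\beta\ell+m}\,e(\beta^2\ell)\ge e(\beta\ell),
$$

where $e(k)$ is the leave-one-out estimate of $F_k$. Let $A$ be $t$ times an orthogonal projector of rank $\ell$. Then $e(k)$ is an average of variables distributed as $t^2\chi^2_{\ell-k+1}$.

Fix $m$ and $\beta$ and let $\ell\to\infty$. By Chebyshev's inequality, the left side is $O(t^2)$ and the right side is asymptotic to $t^2(1-\beta)\ell$, in probability. With probability tending to one, the algorithm stops at rank $\beta\ell$ and incurs a positive error, although the one-sample strategy is exact. For small $t$, $d_{\rm eff}(A)$ is an arbitrarily small fraction of $\ell$.

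## 3. Using the Nyström preconditioner

The residuals $E_k$ vanish on the kernel of $A$ and depend only on the projection of $\Omega_k$ onto the range of $A$. We may therefore restrict to that range and assume $A\succ0$.

For $k<n$, let $Q_k$ be an orthonormal basis of $\operatorname{range}(\Omega_k)^\perp$. The matrix $A^{-1/2}E_kA^{-1/2}$ is the orthogonal projector onto $\operatorname{range}(A^{1/2}\Omega_k)^\perp=\operatorname{range}(A^{-1/2}Q_k)$. Hence

$$
E_k=Q_k(Q_k^TA^{-1}Q_k)^{-1}Q_k^T. \tag{3.1}
$$

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\omega_1,\dots,\omega_k$. By the quotient property of Schur complements, $E_{k+j}$ is the Nyström residual of $E_k$ for the test vectors $\omega_{k+1},\dots,\omega_{k+j}$.

### 3.1. Corners of a random symmetric matrix

**Theorem 3.1.** *Let $X\in\mathbb R^{n\times n}$ be symmetric and let $O$ be Haar distributed on the orthogonal group. Let $X_p$ be the leading $p\times p$ block of $O^TXO$. If $h$ is convex on an open interval containing the spectrum of $X$, then $p\mapsto\mathbb E\operatorname{trace}h(X_p)$ is convex on $\{0,\dots,n\}$, where the value at $p=0$ is zero.*

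*Proof.* By continuity we may assume that $X$ has distinct eigenvalues. Fix $1\le p<n$. Condition on the eigenvalues $x_1<\dots<x_{p+1}$ of $X_{p+1}$ and $\zeta_1<\dots<\zeta_{p-1}$ of $X_{p-1}$.

By interlacing, the $i$th smallest eigenvalue $y_i$ of $X_p$ lies in

$$
I_i=(a_i,b_i):=\big(\max\{x_i,\zeta_{i-1}\},\ \min\{x_{i+1},\zeta_i\}\big),
$$

where $\zeta_0=-\infty$ and $\zeta_p=+\infty$. Almost surely $a_1<b_1<\dots<a_p<b_p$, and these $2p$ points are exactly the $x_i$ and the $\zeta_i$. Put

$$
\Phi(z)=\prod_i(z-a_i)(z-b_i),\qquad w=|\Phi|^{-1/2}.
$$

The joint law of the eigenvalues of corners (see [13] and [9, Definition 1.3] with Dyson index one) shows that the conditional density of $(y_1,\dots,y_p)$ on $I_1\times\dots\times I_p$ is proportional to

$$
\prod_{i<j}(y_j-y_i)\prod_iw(y_i). \tag{3.2}
$$

Let $U=\bigcup_iI_i$ and consider the slit plane $\mathcal D=\mathbb C\setminus(\mathbb R\setminus U)$. Let $\nu_t$ be its harmonic measure seen from $t$. Let $G$ be its Green function, normalized so that $G(z,y)+\log|z-y|$ is harmonic near $z=y$. The function $G$ is symmetric and nonnegative. We will prove that, under (3.2),

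$$
\sum_i\Big(h(a_i)+h(b_i)-2\,\mathbb Eh(y_i)\Big)=\frac1{\pi^2}\iint_{U\times U}G(t,y)\,\frac{h'(t)-h'(y)}{t-y}\,dt\,dy. \tag{3.3}
$$

The left side is the conditional second difference of $\operatorname{trace}h(X_p)$, and the right side is nonnegative. So (3.3) implies the theorem.

*Step 1: the marginals are harmonic measures.* Write the Vandermonde factor in (3.2) as $\det[y_i^{j-1}]$ and integrate all rows except the $i$th. The density of $y_i$ is then $q_iw$, where $q_i$ is a real polynomial of degree at most $p-1$. Integrating the remaining row over $I_j$ gives

$$
\int_{I_j}q_iw=\delta_{ij},
$$

because the determinant has two equal rows when $j\ne i$.

On the closed upper half-plane, let $\sqrt\Phi$ be the product of the principal square roots of the factors of $\Phi$. Define

$$
H_i(z)=(-1)^{p-i+1}\operatorname{Im}\int_{a_1-1}^z\frac{q_i(\xi)}{\sqrt{\Phi(\xi)}}\,d\xi .
$$

The integrand is real on $\mathbb R\setminus\overline U$, and it equals $-\mathrm i(-1)^{p-j}q_iw$ on $I_j$. Consequently:

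- on $\mathbb R\setminus U$, the function $H_i$ equals $0$ to the left of $I_i$ and $1$ to its right;
- on $I_i$, it equals the distribution function of $y_i$;
- its normal derivative vanishes on $U$, so its even reflection is harmonic in $\mathcal D$.

At infinity the integrand is $c/\xi+O(\xi^{-2})$ with $c$ real, so $H_i$ is bounded. A bounded harmonic function on $\mathcal D$ is determined by its boundary values at finite points. Therefore

$$
\mathbb P(y_i\le t)=H(t):=\nu_t\big((t,\infty)\big)\qquad\text{for }t\in I_i. \tag{3.4}
$$

*Step 2: a representation of $H$.* Fix $t\in U$ and $\epsilon>0$, and put

$$
\kappa_\epsilon(x)=\frac{x}{x^2+\epsilon^2},\qquad \phi(z)=\arctan\frac{\operatorname{Re}z-t}{|\operatorname{Im}z|+\epsilon}.
$$

The function $\phi$ is bounded, continuous, and harmonic off the real axis. Its distributional Laplacian is the measure $2\kappa_\epsilon(t-y)\,dy$ on that axis.

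Comparison with the plane slit along $[b_p+1,\infty)$ gives $G(z,y)\le C+\log^+(1/|z-y|)$ for $y\in U$. Hence

$$
\phi(z)+\frac1\pi\int_UG(z,y)\kappa_\epsilon(t-y)\,dy
$$

is bounded and harmonic in $\mathcal D$, with boundary values $\phi$. Evaluating at $z=t$, where $\phi$ vanishes, gives

$$
\frac1\pi\int_UG(t,y)\kappa_\epsilon(t-y)\,dy=\int\arctan\frac{s-t}{\epsilon}\,\nu_t(ds). \tag{3.5}
$$

The right side is bounded by $\pi/2$ in absolute value and tends to $\pi\big(H(t)-\tfrac12\big)$ as $\epsilon\to0$.

*Step 3: symmetrization.* By (3.4) and integration by parts, the left side of (3.3) equals $2\int_Uh'(t)\big(H(t)-\tfrac12\big)dt$. By (3.5) and dominated convergence, this is the limit as $\epsilon\to0$ of

$$
\frac2{\pi^2}\iint h'(t)G(t,y)\kappa_\epsilon(t-y)\,dy\,dt=\frac1{\pi^2}\iint G(t,y)\big(h'(t)-h'(y)\big)\kappa_\epsilon(t-y)\,dy\,dt .
$$

The equality holds because $G$ is symmetric and $\kappa_\epsilon$ is odd. The last integrand is nonnegative and increases as $\epsilon$ decreases, so monotone convergence gives (3.3). ∎

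### 3.2. Convexity of the Nyström error

**Theorem 3.2.** *Let $f:[0,\infty)\to[0,\infty)$ be continuous on $(0,\infty)$, with $f(0)=0$. The sequence $u(k)=\mathbb E\operatorname{trace}f(E_k)$, $k\ge0$, is convex for every SPSD matrix $A$ if and only if $h(x)=f(1/x)$ is convex on $(0,\infty)$.*

*Proof.* Let $h$ be convex and $A\succ0$. The subspace $\operatorname{range}(Q_k)$ is uniformly distributed. By (3.1), $u(k)=\mathbb E\operatorname{trace}h(X_{n-k})$ for $0\le k\le n$, with $X=A^{-1}$. Theorem 3.1 gives convexity in this range. Convexity for all $k$ follows because $u\ge0$ and $u(k)=0$ for $k\ge n$.

Conversely, if $h$ is not convex, it lies strictly above its chord on some interval $(a,b)$ with $a>0$. Take $A=\operatorname{diag}(1/a,1/b)$. Then $u(0)=h(a)+h(b)$, $u(2)=0$ and $u(1)=\mathbb Eh(y)$, where $y$ has the arcsine law on $(a,b)$. Thus $2u(1)>u(0)+u(2)$. ∎

In particular, (2.1) applies to $\mathbb EF_k$, the quantity monitored in [3]. It also applies to $\mathbb E\|\log(I+E_k)\|_F^2$, which bounds $\mathbb EV_k$ from above.

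We will use a conditional version. Define the expected gain from the next matvec,

$$
D_k:=\mathbb E[F_k-F_{k+1}\mid\mathcal F_k].
$$

Applying Theorem 3.2 to the matrix $E_k$ with $f(x)=x^2$ gives the following.

**Corollary 3.3.** *The sequence $D_k$ is a nonnegative supermartingale. In particular,*

$$
jD_k\ \ge\ \mathbb E[F_k-F_{k+j}\mid\mathcal F_k]\ \ge\ j\,\mathbb E[D_{k+j}\mid\mathcal F_k]\qquad(j\ge0). \tag{3.6}
$$

### 3.3. Comparison with the variance of a probe

The ratio $V_k/F_k$ can be arbitrarily small, because the preconditioner damps the part of $E_k$ along the leading eigenvectors of $A$. The next lemma shows that this ratio hardly depends on $k$.

**Lemma 3.4.** *For each $\beta\in(0,1)$ there are $c,C>0$ with the following property. If $d_{\rm eff}(A)\le\beta^2\ell$, there is a deterministic number $\theta>0$ such that, with probability at least $1-Ce^{-c\ell}$,*

$$
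c\,\theta F_k\le V_k\le C\theta F_k\qquad\text{for all }\lfloor\beta\ell\rfloor\le k\le\ell .
$$

*Proof.* Constants depend only on $\beta$, and we may assume that $\ell$ is large. Call an event *likely* if it fails with probability at most $Ce^{-c\ell}$. By a union bound it suffices to treat one $k$, provided that $\theta$ does not depend on $k$. We may take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\succ0$ and $k<n$, since otherwise $V_k=F_k=0$.

We use three standard consequences of Gaussian concentration [16].

- **(G1)** If $B$ is SPSD and $\Gamma$ is Gaussian with at most $\ell$ columns, it is likely that
$$\|\Gamma^TB\Gamma-\operatorname{trace}(B)I\|_2\le C_0\big(\sqrt{\ell\|B\|_2\operatorname{trace}B}+\ell\|B\|_2\big),$$
where $C_0$ is absolute. This is the Hanson–Wright inequality on a net.
- **(G2)** If $\Gamma$ is an $r\times k$ Gaussian matrix with $r+c\ell\le k\le\ell$, it is likely that $\|\Gamma^\dagger\|_2^2\le C/\ell$.
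- **(G3)** If $r\le\ell$, the projection of a uniform unit vector in $\mathbb R^r$ onto at least $c\ell$ fixed coordinates is likely to have norm at least a positive constant.

We also use a consequence of Markov's inequality. Given a family of likely events with fixed nonnegative weights, it is likely that those which occur carry at least half of the total weight.

Let $q<r$ be the integers nearest to the points that divide $[\beta^2\ell,\beta\ell]$ into three equal parts. Since $i\lambda_i/(1+\lambda_i)\le d_{\rm eff}(A)$, we have $\lambda_i\le C$ for $i\ge q$. Therefore $b:=\sum_{i>r}\lambda_i\le C\ell$. For a large absolute constant $K$, set

$$
\gamma=\max\{\lambda_r,\ b/(K\ell)\}\le C .
$$

Split $\Omega_k$ into its first $r$ rows $\Gamma_1$ and its remaining rows $\Gamma_2$, and let $\Lambda_2=\operatorname{diag}(\lambda_{r+1},\dots,\lambda_n)$. Theorem 9.1 of [10], applied to $A^{1/2}$, gives

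$$
\|E_k\|_2\le\lambda_{r+1}+\|\Lambda_2^{1/2}\Gamma_2\Gamma_1^\dagger\|_2^2 .
$$

By (G1) and (G2), it is likely that $\|E_k\|_2\le C\gamma$. We work on this event.

*Removing the logarithm.* Let $T=(A+I)^{-1}$. The eigenvalues $\mu_i$ of $\hat M_k$ lie in $[1,1+\|E_k\|_2]$. Since $\hat P_k=A+I-E_k$, the eigenvalues of $T^{1/2}E_kT^{1/2}$ are $1-1/\mu_i$. Hence

$$
\|T^{1/2}E_kT^{1/2}\|_F^2\le V_k\le C\|T^{1/2}E_kT^{1/2}\|_F^2 .
$$

*Flattening the spectrum.* Let $A'=\operatorname{diag}(a_i)$ with $a_i=\min\{\lambda_i,\gamma\}$, and let $E'$ be its Nyström residual for the same $\Omega_k$. We have

$$
A^{-1}\preceq(A')^{-1}\preceq A^{-1}+\gamma^{-1}I,\qquad Q_k^TA^{-1}Q_k\succeq\|E_k\|_2^{-1}I .
$$

By (3.1), $E'\preceq E_k\preceq(1+\|E_k\|_2/\gamma)E'\preceq CE'$. The Frobenius norm is monotone on SPSD matrices. It therefore remains to show that

$$
W:=\|T^{1/2}E'T^{1/2}\|_F^2
$$

is likely to be within constant factors of $\theta\|E'\|_F^2$.

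*Case $\gamma=\lambda_r$.* Take $\theta=1$. Clearly $W\le\|E'\|_F^2$. Let $S$ be the projector onto the coordinates $i>q$. Since $T_{ii}\ge c$ on these coordinates, $W\ge c\|SE'S\|_F^2$.

Here $a_1=\dots=a_r$. Thus $E'$ has the same law as $OE'O^T$, where $O$ is an independent Haar orthogonal matrix acting on the first $r$ coordinates. Condition on $E'$ and let $(e_j,v_j)$ be its eigenpairs. Then

$$
\|SOE'O^TS\|_F^2\ge\sum_je_j^2\|SOv_j\|^4 .
$$

By (G3), each event $\|SOv_j\|\ge c$ is likely. Using the weights $e_j^2$, it is likely that the sum is at least $c\|E'\|_F^2$.

*Case $\gamma>\lambda_r$.* Now $\operatorname{trace}A'\ge b=K\ell\gamma$ and $\|A'\|_2\le\gamma$. For $K$ large, (G1) makes it likely that $\Omega_k^TA'\Omega_k\succeq\frac12K\ell\gamma I$. If $z_i^T$ is the $i$th row of $\Omega_k$, this gives

$$
E'_{ii}=a_i-a_i^2z_i^T(\Omega_k^TA'\Omega_k)^{-1}z_i\ge a_i\Big(1-\frac{2\|z_i\|^2}{K\ell}\Big).
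$$

So each event $E'_{ii}\ge a_i/2$ is likely. Use the weights $a_i^2$ and $T_{ii}^2a_i^2$, together with $E'\preceq A'$. It is then likely that

$$
\tfrac18\sum_ia_i^2\le\|E'\|_F^2\le\sum_ia_i^2,\qquad \tfrac18\sum_iT_{ii}^2a_i^2\le W\le\sum_iT_{ii}^2a_i^2 .
$$

We take $\theta=\sum_iT_{ii}^2a_i^2\big/\sum_ia_i^2$. ∎

## 4. A detection rule with a guarantee

By Lemma 3.4, it suffices to make

$$
\rho_k:=F_k/R_k
$$

small. One more matvec decreases $\rho_k$ in conditional expectation exactly when $R_kD_k>F_k$. Once this inequality fails, (3.6) shows that no later fixed rank is better in conditional expectation.

We cannot observe $D_k$. Instead, we repeatedly spend half of the remaining budget on the sketch and measure the fraction of the residual that this block captures.

> **Algorithm 1.**
> **Input:** SPSD matrix $A$; budget $\ell+m$; parameters $\beta\in(0,1)$, $\eta>0$, $s_*\ge1$.
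>
> 1. Set $k=\lfloor\beta\ell\rfloor$ and compute $\hat A_k$.
> 2. While $R_k\ge2\max\{m,s_*\}$:
>    - Set $s=\lfloor R_k/2\rfloor$ and $\Psi=[\omega_{k+1},\dots,\omega_{k+s}]$.
>    - Compute $Y=A\Psi-\hat A_k\Psi$ and, in factored form, $\Delta=Y(\Psi^TY)^\dagger Y^T$.
>    - Set $\hat A_{k+s}=\hat A_k+\Delta$ and $k\leftarrow k+s$.
>    - If $\|\Delta\|_F^2\le\eta\|Y\|_F^2/s$, go to line 4.
> 3. Enlarge the sketch to $k=\ell$. *(One-sample strategy.)*
> 4. Set $\hat k=k$ and return the estimate (1.1).

Every matvec used in a test becomes part of the preconditioner. The sketch is built in $O(1+\log(1+\ell/m))$ batches, with $O(n\ell^2)$ additional arithmetic.

### 4.1. The gain from one matvec

**Lemma 4.1.** *For every $k$, we have $\mathbb P(F_k-F_{k+1}\ge D_k/352\mid\mathcal F_k)\ge1/2$.*

*Proof.* Write $E=E_k$, $\omega=\omega_{k+1}$ and $t_j=\operatorname{trace}E^j$. We may assume $E\ne0$. With $Z=\omega^TE^3\omega/\omega^TE\omega$,

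$$
F_k-F_{k+1}=2Z-\Big(\frac{\omega^TE^2\omega}{\omega^TE\omega}\Big)^2\in[Z,2Z]
$$

by the Cauchy–Schwarz inequality.

Let $e_i$ be the positive eigenvalues of $E$ and let $g_i$ be the coordinates of $\omega$ along the corresponding eigenvectors. Put $p_i=\mathbb E[g_i^2/\sum_je_jg_j^2]$. Exchanging $g_i$ and $g_j$ shows that $p_i\le p_j$ when $e_i\ge e_j$. Since $\sum_ie_ip_i=1$, Chebyshev's sum inequality with weights $e_i$ gives

$$
\mathbb EZ=\sum_ie_i^3p_i\le t_3/t_1 .
$$

Thus $D_k\le2t_3/t_1$.

Markov's inequality gives $\mathbb P(\omega^TE\omega>4t_1)\le1/4$. The Laplace transform bound

$$
\mathbb P(\omega^TE^3\omega\le xt_3)\le e^{\lambda x}(1+2\lambda)^{-1/2},
$$

with $x=1/44$ and $\lambda=22$, is less than $1/4$. Hence $Z\ge t_3/(176t_1)\ge D_k/352$ with probability at least $1/2$. ∎

### 4.2. Analysis of the switching condition

**Lemma 4.2.** *Let $\delta\in(0,1)$, $s_*\ge80/\delta$ and $\eta=10^{-9}\delta^2$. For every SPSD matrix $A$ and every $(\mathcal F_k)$-stopping time $\sigma$ with values in $[\lfloor\beta\ell\rfloor,\ell]$,*

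$$
\mathbb P\Big(\rho_{\hat k}\le\frac{48s_*}{\delta^2\eta}\,\rho_\sigma\Big)\ge1-5\delta .
$$

*Proof.* Let $k_0<\dots<k_J$ be the deterministic ranks that the loop visits if it is never interrupted, and put $k_{J+1}=\ell$. For $1\le j\le J$, block $j$ has size $s_j=k_j-k_{j-1}$. Let $Y_j$ and $\Delta_j$ be its matrices, which are defined whether or not the algorithm reaches that block. The construction gives

$$
s_j\ge\frac{R_{k_{j-1}}}3,\qquad \frac32\le\frac{R_{k_{j-1}}}{R_{k_j}}\le2,\qquad \frac{R_{k_J}}{R_{k_{J+1}}}\le2s_*,\qquad \sum_j\frac1{s_j}\le\frac5{s_*}. \tag{4.1}
$$

Since $F_k$ is nonincreasing, $\rho_{k'}\le(R_k/R_{k'})\rho_k$ for $k\le k'$. Since $E_{k_{j-1}}=E_{k_j}+\Delta_j$ is a sum of SPSD matrices,

$$
\|\Delta_j\|_F^2\le F_{k_{j-1}}-F_{k_j}\le2\|\Delta_j\|_F\sqrt{F_{k_{j-1}}}. \tag{4.2}
$$

Call step $k$ *successful* if $F_k-F_{k+1}\ge D_k/352$. Consider the event that, for every $j$,

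- (a) $\frac12F_{k_{j-1}}\le\|Y_j\|_F^2/s_j\le\frac32F_{k_{j-1}}$;
- (b) at least $s_j/4$ steps of block $j$ are successful.

Given $\mathcal F_{k_{j-1}}$, the quantity in (a) has mean $F_{k_{j-1}}$ and variance at most $2F_{k_{j-1}}^2/s_j$. So (a) fails for block $j$ with probability at most $8/s_j$. By Lemma 4.1 and the Azuma–Hoeffding inequality, (b) fails with probability at most $e^{-s_j/8}\le8/s_j$. By (4.1), both hold for all $j$ except with probability $\delta$, and we assume that they do.

*The algorithm does not stop too early.* Let $\tau$ be the first $k\in[k_0,\ell]$ with $R_kD_k\le\delta F_k$, and let $\tau=\infty$ if there is none. On $\{\tau\le\ell\}$, (3.6) gives $\mathbb E[F_\tau-F_\ell\mid\mathcal F_\tau]\le\delta F_\tau$. Except with probability $2\delta$, it follows that $F_\tau\le2F_\ell$ whenever $\tau\le\ell$.

Suppose that $k_j\le\tau$, so that $F_{k_{j-1}}>0$. Each successful step in block $j$ multiplies $F$ by at most $1-\delta/(352R_{k_{j-1}})$. By (b) and (4.1),

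$$
F_{k_j}\le e^{-\delta/4224}F_{k_{j-1}}\le(1-\delta/5000)F_{k_{j-1}} .
$$

By (4.2) and (a),

$$
\|\Delta_j\|_F^2\ge10^{-8}\delta^2F_{k_{j-1}}>\eta\|Y_j\|_F^2/s_j ,
$$

so test $j$ does not stop the algorithm. Thus $\hat k=\ell$ or $\hat k>\tau$, and in both cases $F_{\hat k}\le2F_\ell$. If $\hat k\le\sigma$, we conclude that $\rho_{\hat k}\le2\rho_\sigma$.

*The algorithm does not stop too late.* Let $i$ be the least index with $k_i\ge\sigma$. Then $k_i$ is a stopping time. On $\{i<J\}$, (3.6) and (4.1) give

$$
\mathbb E[D_{k_{i+1}}\mid\mathcal F_{k_i}]\le F_{k_i}/s_{i+1}\le3\rho_{k_i}.
$$

By the maximal inequality for nonnegative supermartingales, except with probability $\delta$ we have on this event

$$
\sup_{k\ge k_{i+1}}D_k\le3\rho_{k_i}/\delta. \tag{4.3}
$$

Let $j_*$ be the first $j\in\{i+1,\dots,J-1\}$ with

$$
R_{k_j}D_{k_j}\le\tfrac12\delta\eta F_{k_j}, \tag{4.4}
$$

and let $j_*=J$ if there is none. On $\{j_*<J\}$, (3.6) and (4.2) give

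$$
\mathbb E\big[\|\Delta_{j_*+1}\|_F^2\mid\mathcal F_{k_{j_*}}\big]\le\tfrac12\delta\eta F_{k_{j_*}} .
$$

By Markov's inequality and (a), test $j_*+1$ stops the algorithm if it is reached, except with probability $\delta$. In all cases, therefore, $\hat k=k_p$ for some $p\le j_*+1$.

Suppose that $\hat k>\sigma$. If $p\le i+2$, then (4.1) gives $\rho_{\hat k}\le8s_*\rho_\sigma$. If $p\ge i+3$, then (4.4) fails for $j=p-2$. Using (4.1) and (4.3), we obtain

$$
\rho_{\hat k}\le4s_*\rho_{k_{p-2}}\le\frac{8s_*}{\delta\eta}D_{k_{p-2}}\le\frac{24s_*}{\delta^2\eta}\rho_{k_i}\le\frac{48s_*}{\delta^2\eta}\rho_\sigma .
$$

The exceptional probabilities add up to $5\delta$. ∎

Lemmas 3.4 and 4.2 give the main result.

**Theorem 4.3.** *For every $\beta\in(0,1)$ there are constants $C_1,C_2$ with the following property. Let $\delta\in(0,1)$ and run Algorithm 1 with $\eta=10^{-9}\delta^2$ and $s_*=\lceil C_1/\delta\rceil$. Suppose that $d_{\rm eff}(A)\le\beta^2\ell$. Then, for every stopping time $\sigma\le\ell$, which may depend on $A$,*

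$$
\mathbb P\big(\mathrm{mse}_{\hat k}\le C_2\delta^{-5}\,\mathrm{mse}_\sigma\big)\ge1-6\delta .
$$

*In particular, with probability at least $1-8\delta$, the squared error of the returned estimate is at most*

$$
C_2\delta^{-7}\min_{0\le k\le\ell}\mathbb E[\mathrm{mse}_k].
$$

*Proof.* We have $R_k/(2m)\le N_k\le R_k/m$ and $R_{k_0}\ge(1-\beta)(\ell+m)$, where $k_0=\lfloor\beta\ell\rfloor$.

If the loop is not entered, then $\hat k=\ell$ and $N_\sigma\le2s_*/(1-\beta)$. The first claim follows from $V_\ell\le V_\sigma$.

Otherwise $\ell\ge s_*$. For $C_1\ge80$ large enough, the event of Lemma 3.4 then has probability at least $1-\delta$. Put $\sigma'=\max\{\sigma,k_0\}$. Intersecting with the event of Lemma 4.2 for $\sigma'$, we get

$$
\frac{V_{\hat k}}{R_{\hat k}}\le C\theta\rho_{\hat k}\le C'\delta^{-5}\theta\rho_{\sigma'}\le C''\delta^{-5}\frac{V_{\sigma'}}{R_{\sigma'}}\le\frac{C''\delta^{-5}}{1-\beta}\,\frac{V_\sigma}{R_\sigma}.
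$$

This proves the first claim. For the second, let $\sigma$ be the minimizing fixed rank. Apply Markov's inequality once to $\mathrm{mse}_\sigma$ and once to the squared error given the sketch. ∎

**Remark 4.4.** Suppose only that $d_{\rm eff}(A/\mu)\le\beta^2\ell$ for some $\mu\ge1$. Then the theorem holds with $C_2$ multiplied by $\mu^2$.

Indeed, the algorithm makes the same decisions for $A$ and $A/\mu$. For $A/\mu$, the eigenvalues of $\hat M_k-I$ are those of $E_k^{1/2}(\hat A_k+\mu I)^{-1}E_k^{1/2}$. Comparing with the case $\mu=1$ and using $\log(1+\mu x)\le\mu\log(1+x)$ gives $V_k(A/\mu)\le V_k(A)\le\mu^2V_k(A/\mu)$.

### 4.3. When detection is impossible

Since $\beta$ can be close to one, Theorem 4.3 covers $d_{\rm eff}(A)\le(1-\varepsilon)\ell$ for every fixed $\varepsilon>0$. On the other side of this threshold, no rule improves on the trivial factor $N_0$ of the one-sample strategy by more than a constant depending on $\varepsilon$.

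**Theorem 4.5.** *Let $n>\ell$. Consider any possibly randomized rule that selects $\hat k\le\ell$ from $(\Omega_\ell,A\Omega_\ell)$. There are an SPSD matrix $A\in\mathbb R^{n\times n}$, which necessarily has $d_{\rm eff}(A)<n$, and a rank $k\in\{0,\ell\}$ such that*

$$
\mathbb P\Big(\mathrm{mse}_{\hat k}>\frac{n-\ell}{2n}\,N_0\,\mathrm{mse}_k\Big)\ge\frac13 .
$$

*Proof.* Let $Z\in\mathbb R^{n\times\ell}$ be Gaussian and let $A_0=ZZ^T$. Given $\Omega_\ell$, the matrix $A_0\Omega_\ell$ has a density on the linear space

$$
\mathcal Y=\{Y:\ \Omega_\ell^TY\text{ is symmetric}\}.
$$

To see this, rotate the rows and change the basis of the columns so that $\Omega_\ell=\binom{I}{0}$. The two blocks of $A_0\Omega_\ell$ become $Z_1Z_1^T$ and $Z_2Z_1^T$, with $Z_1$ square. The first is a nondegenerate Wishart matrix, and the second is a nondegenerate Gaussian given $Z_1$.

Replacing $A_0$ by $A_0+tI$ translates this density by $t\Omega_\ell\in\mathcal Y$. Translations are continuous in $L^1$. We can therefore fix $t>0$ so that the two laws of the observations are within total variation distance $1/10$.

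The same distance holds for the inputs $LA_0$ and $L(A_0+tI)$, for every $L>0$. Choose $L$ so large that, with probability at least $0.95$,

$$
\log^2\big(1+L(\|A_0\|_2+t)\big)<2\log^2(1+Lt). \tag{4.5}
$$

On input $LA_0$, which has rank $\ell$, we have $\mathrm{mse}_\ell=0$ and $\mathrm{mse}_k>0$ for all $k<\ell$. If the rule selects $\hat k<\ell$ with probability at least $1/2$ on this input, the claimed inequality holds with $k=\ell$.

Otherwise, on input $L(A_0+tI)$ the rule selects $\hat k=\ell$ with probability at least $0.4$. On the kernel of $\hat A_\ell$, the Rayleigh quotient of the pencil $(A+I,\hat P_\ell)$ is at least $1+Lt$. Hence

$$
V_\ell\ge(n-\ell)\log^2(1+Lt).
$$

On the event (4.5), $V_0<2n\log^2(1+Lt)$. With probability at least $0.35$, we therefore have $\hat k=\ell$ and

$$
\frac{\mathrm{mse}_{\hat k}}{\mathrm{mse}_0}=\frac{N_0V_\ell}{V_0}>\frac{n-\ell}{2n}N_0 .
$$

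In either case, averaging over $Z$ yields a deterministic matrix. ∎

## 5. Conclusions

The expected error of the Gaussian Nyström approximation is convex in the rank for an exactly characterized class of spectral error measures. As a result, the recent progress of the sketch tells us whether further preconditioning is worthwhile. This gives a rule that is within a constant factor of the best allocation of the same budget when $d_{\rm eff}(A)\le(1-\varepsilon)\ell$. No rule based on the sketch has such a guarantee when $d_{\rm eff}(A)$ may reach $(1+\varepsilon)\ell$.

Our results have three limitations. As in the analysis of [3], quadratic forms are taken to be exact. The constants, including $\eta$, were chosen to keep the proofs short, and we have not tuned or tested the algorithm numerically. Finally, we proved exact convexity for $\mathbb EF_k$ and for the upper bound $\mathbb E\|\log(I+E_k)\|_F^2$, but we do not know whether $\mathbb EV_k$ itself is convex.
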